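# Correlated bandits with k sensors, or: The price of having no spare

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning which $k$ out of $K$ correlated Gaussian arms reconstruct all the arms with the least mean-squared error (MSE), when only $m\le k$ arms can be observed in a round. Although pairs of arms already identify the covariance matrix, the problem has sharp approximation barriers. Let $\lambda$ be a lower bound on the eigenvalues of the covariance matrix. With $1\ll n\ll 1/\lambda$ rounds, the best attainable approximation ratio is exactly $k-m+2$. It drops to exactly $k-m+1$ at $n\asymp1/\lambda$, and to $1$ at $n\asymp 1/\lambda^2$. We also determine the unavoidable additive loss in each regime. In particular, without an eigenvalue assumption, a learner who owns exactly the $k$ sensors to be placed can guarantee a factor $2$ and no better, and must give up a fraction $(1+o(1))\ln\ln k/\ln k$ of the total variance. One spare sensor removes both losses. When the $k$ sensors are placed online, the minimax regret is of order $\min\{n,n^{2/3}\lambda^{-1/3}\}$, up to a logarithmic factor.

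## 1 Introduction

Boda and Prashanth (2019) introduced the correlated bandit problem, in which a learner pulls pairs of arms in order to find the single arm that best estimates all the others. The applications behind it, such as temperature sensing and cellular network monitoring, call for several sensors. For a set $S$ of $k$ arms, the objective is

$$\mathcal E_S=\sum_{j=1}^K\mathbb E\big[(X_j-\mathbb E[X_j\mid X_S])^2\big].\tag{1}$$

Suppose that $m$ arms can be observed together. If $m>k$, each term of (1) can be estimated by regressing $X_j$ on $X_S$, with an accuracy that does not depend on the conditioning of the covariance matrix. The original problem, with $k=1$ and $m=2$, is of this kind. This paper treats the remaining range $2\le m\le k$. It contains pairwise sampling for every $k\ge2$. It also contains bandit feedback, $m=k$, where the learner owns only the sensors that are to be placed.

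The following example, with $k=m=2$, shows what can go wrong. Most arms equal a common signal $H$ plus independent noise. The other arms are nearly identical, of the form $Z+\eta N_i$ with $\eta$ small. For one unknown pair of these, the difference $N_i-N_j$ is proportional to $H$. That pair is the best placement by a wide margin, yet observing it reveals nothing unusual. Observing one of its members together with a noisy copy of $H$ reveals a correlation of order $\eta$ only.

Three questions follow:

(i) How well can one do with a number of samples that does not depend on the conditioning?

(ii) How many samples does it take to do better?

(iii) Does being one sensor short still matter when $k$ is large?

The table gives the answers, for fixed $k,m$, large fixed $K$, and variances at most one. Here $\lambda$ bounds the eigenvalues from below, and ratios are understood up to an additive error that tends to zero.

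| Number of rounds | Best ratio to the optimal MSE | Least excess MSE per arm |
|---|---|---|
| $1\ll n\ll\lambda^{-1}$ | $k-m+2$ | $\phi\big(k/(k-m+1)\big)$ |
| $\lambda^{-1}\ll n\ll\lambda^{-2}$ | $k-m+1$ | $\phi\big(k/(k-m)\big)$ |
| $\lambda^{-2}\ll n$ | $1$ | $0$ |

We determine $\phi$ up to a universal constant factor, and asymptotically exactly: $\phi(x)=(1+o(1))\ln\ln x/\ln x$, with $\phi(\infty)=0$. Our contributions are as follows.

First, we construct an MSE estimator that treats a few of the selected arms as noiseless and charges the others for a small artificial noise. We show that $m-1$ noiseless arms are free, that one more costs a factor $1/\lambda$ in samples, and that all of them cost $1/\lambda^2$. This gives the upper bounds in the table, under uniform sampling and under an adaptive scheme whose sample size is polynomial in $K$.

Second, we prove matching lower bounds for all adaptive algorithms, on instances with unit variances. They come from a construction that hides an arbitrary $k$-factor model inside a cluster of nearly identical arms.

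Third, for fixed $K$, we show that finding an $\epsilon$-optimal set with confidence $1-\delta$ takes $\Theta(\lambda^{-1}\epsilon^{-2}\ln(1/\delta))$ rounds if $m=k$, and $\Theta(\lambda^{-2}\epsilon^{-2}\ln(1/\delta))$ rounds if $m<k$. We also obtain the minimax regret of online MSE minimization.

The closest earlier work is that of Ghosh, Prashanth, Sen and Gopalan (2022), who pose (1) with bandit feedback. They analyze a plug-in estimator under an eigenvalue assumption. They also give a regression estimator that needs no such assumption, and use it in an algorithm that observes all $K$ arms in each round. Their lower bound, for $k=m=2$, is of order $K^2\ln(1/\delta)/\Delta$, where $\Delta$ is the smallest gap. Our results show that for $m\le k$ no bound in terms of $K,\Delta,\delta$ alone can hold, and they identify what can be learned instead.

Liu and Bubeck (2014) study a different objective, that of finding mutually correlated arms. Sood and Hastie (2023) give methods for minimizing (1) with missing data. Principal subspaces can be learned from pairs of coordinates (Gonen et al., 2016), so our barriers are specific to the selection of arms. Bullins et al. (2016) and Simchowitz et al. (2016) prove lower bounds for partial observation using distributions whose low-order marginals agree. That device is unavailable for Gaussian arms. Our upper bounds use the volume sampling theorem of Deshpande et al. (2006) and Guruswami and Sinop (2012). The example above is a form of the suppressor effect in regression (see Das and Kempe, 2008).

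Section 2 describes the model and Section 3 the estimator. Sections 4 and 5 present the two sampling schemes, and Section 6 the lower bounds. Section 7 contains the proofs, and Section 8 concludes.

## 2 Model

Let $2\le m\le k<K$ and $\lambda\in(0,1]$. The arms form a vector $X\sim\mathcal N(0,\Sigma)$, where $\Sigma$ is an unknown member of

$$\mathcal C_\lambda=\{\Sigma:\ \Sigma\succeq\lambda I,\ \ \Sigma_{ii}\le1\text{ for all }i\}.$$

> **Correlated bandit with $m$ observations per round**
>
> In each of $n$ rounds:
> 1. Choose a set of $m$ arms, using past observations and possibly randomization. Write $A_t$ for the set chosen in round $t$.
> 2. Observe these coordinates of a fresh independent copy of $X$.
>
> Finally, output a set $\hat S$ of $k$ arms.

For a symmetric matrix $M$ whose principal submatrices of order $|S|+1$ are positive definite, put

$$\mathcal E_S(M)=\sum_{j\notin S}\big(M_{jj}-M_{jS}M_{SS}^{-1}M_{Sj}\big)=\sum_{j\notin S}\ \min_{\operatorname{supp}b\subseteq S}(e_j-b)^\top M(e_j-b).\tag{2}$$

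Then $\mathcal E_S=\mathcal E_S(\Sigma)$ is the MSE in (1). Let $\mathcal E^*=\min_{|S|=k}\mathcal E_S$. The three regimes are indexed by $q\in\{0,1,2\}$, and their *deficits* are

$$r_0=k-m+1,\qquad r_1=k-m,\qquad r_2=0.$$

For $x>1$, let $b=1+\lceil\ln x\rceil$ and $J=\lfloor\log_bx\rfloor$, and define

$$\phi^+(x)=\min\Big\{1,\ \frac1J+\frac1{b-1}\Big\},\tag{3}$$

with the conventions $1/0=\infty$ and $\phi^+(\infty)=0$. As $x\to\infty$, we have $\phi^+(x)=(1+o(1))\ln\ln x/\ln x$.

**Definition 1.** A set $S$ of $k$ arms is *$(r,\epsilon)$-good* if

$$\mathcal E_S\le\min\big\{(r+1)\mathcal E^*,\ \mathcal E^*+K\phi^+(k/r)\big\}+\epsilon .$$

Thus $(0,\epsilon)$-good means $\epsilon$-optimal. Throughout, $c_0$ denotes a universal constant whose value may change between statements.

## 3 MSE Estimation

Observing $m$ arms lets us measure the variance of any linear combination of them to a small relative error. We therefore work with the following notion. A vector is $m$-sparse if it has at most $m$ nonzero entries.

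**Definition 2.** A symmetric matrix $\hat\Sigma$ is *$\xi$-accurate* if $|v^\top(\hat\Sigma-\Sigma)v|\le\xi\,v^\top\Sigma v$ for every $m$-sparse $v$.

The vectors in (2) have up to $k+1>m$ nonzero entries, so the plug-in estimate $\mathcal E_S(\hat\Sigma)$ may be far off. We regularize all arms outside a small set $T$. Let $I_{T^c}$ be the diagonal matrix with ones outside $T$ and zeros on $T$. Call $(S,T)$ *$r$-admissible* if $T\subseteq S$, $|S|=k$ and $|T|\le k-r$. Given $q$ and $\epsilon\in(0,1]$, set

$$\zeta=\frac{\epsilon}{6kK},\qquad \xi=\frac{\zeta\,\lambda^{q/2}}{8(k+1)^{3/2}},\qquad \hat{\mathcal E}_{S,T}=\mathcal E_S\big(\hat\Sigma+\zeta I_{T^c}\big).\tag{4}$$

**Proposition 1 (MSE estimation).** If $\hat\Sigma$ is $\xi$-accurate, then for every $r_q$-admissible pair $(S,T)$ the estimate in (4) is well defined, and

$$(1-\zeta)\,\mathcal E_S(\Sigma)\le\hat{\mathcal E}_{S,T}\le(1+\zeta)\,\mathcal E_S\big(\Sigma+2\zeta I_{T^c}\big).$$

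*Proof.* See Section 7.1. ∎

Even a tiny amount of noise can ruin the optimal set. The next result shows that some other set always survives it.

**Proposition 2 (Cost of regularization).** For $0\le r<k$ and $\tau\ge0$,

$$\min_{(S,T)\ r\text{-admissible}}\mathcal E_S(\Sigma+\tau I_{T^c})\le\min\big\{(r+1)\mathcal E^*,\ \mathcal E^*+K\phi^+(k/r)\big\}+kK\tau .$$

*Proof.* See Section 7.2. ∎

Our *selection rule* minimizes $\hat{\mathcal E}_{S,T}$ over $r_q$-admissible pairs and returns the first component.

**Corollary 1.** If $\hat\Sigma$ is $\xi$-accurate, the selection rule returns an $(r_q,\epsilon)$-good set.

*Proof.* Let $\mu$ be the left side in Proposition 2, with $r=r_q$ and $\tau=2\zeta$. Then $\mu\le2K$, and Proposition 1 gives $\mathcal E_{\hat S}\le\frac{1+\zeta}{1-\zeta}\mu\le\mu+8K\zeta$. The claim follows from Proposition 2, since $2kK\zeta+8K\zeta\le\epsilon$. ∎

It remains to produce a $\xi$-accurate matrix. In the two schemes below, if some step is undefined, which can happen only on the failure event, the output is arbitrary.

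## 4 Uniform Sampling

Pull every set $A$ of $m$ arms equally often, and let $\hat C_A$ be its sample covariance matrix. Take any symmetric $\hat\Sigma$ satisfying

$$(1-\xi/3)\,\hat\Sigma_{AA}\preceq\hat C_A\preceq(1+\xi/3)\,\hat\Sigma_{AA}\qquad\text{for all }A,\tag{5}$$

and apply the selection rule.

**Theorem 1.** Let $q\in\{0,1,2\}$, $\epsilon\in(0,1]$, $\delta\in(0,1)$ and $\Sigma\in\mathcal C_\lambda$. Uniform sampling returns an $(r_q,\epsilon)$-good set with probability at least $1-\delta$, provided that

$$n\ge c_0\binom Km\frac{k^5K^2\,\big(m\ln K+\ln(1/\delta)\big)}{\lambda^q\,\epsilon^2}.$$

*Proof.* See Section 7.3. ∎

For $q=0$, neither the algorithm nor the bound involves $\lambda$. So the ratio $k-m+2$ is attainable uniformly over all nonsingular covariance matrices with variances at most one.

## 5 Successive Refinement

For large $m$, adaptivity removes the factor $\binom Km$ at the cost of a logarithm of $1/\lambda$. The scheme combines two known devices: barycentric spanners (Awerbuch and Kleinberg, 2008) and recursive preconditioning (as in Kamath et al., 2019). Let $K_2=K(K+1)/2$ be the dimension of the space of symmetric matrices, and let $\ell=1+\lceil\log_4(K/\lambda)\rceil$.

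> **Successive refinement**
>
> Start with $M=KI$. In each of $\ell$ phases:
> 1. Among $m$-sparse vectors with $v^\top Mv=1$, choose $v_1,\dots,v_{K_2}$ so that the matrices $v_av_a^\top$ span a parallelepiped of maximal volume.
> 2. For each $a$, pull a set containing the support of $v_a$ for $\lfloor n/(\ell K_2)\rfloor$ rounds. Let $\hat s_a$ be the average of $(v_a^\top X)^2$.
> 3. Let $M'$ be the symmetric matrix with $v_a^\top M'v_a=\hat s_a$ for all $a$. Replace $M$ by $M'+(\xi/8)M$.
>
> Apply the selection rule to $\hat\Sigma=M$.

**Theorem 2.** In the setting of Theorem 1, successive refinement returns an $(r_q,\epsilon)$-good set with probability at least $1-\delta$, provided that

$$n\ge c_0\,\frac{k^5K^8\,\ell\,\ln(K\ell/\delta)}{\lambda^q\,\epsilon^2}.$$

*Proof.* See Section 7.4. ∎

## 6 Lower Bound

Fix $q\in\{0,1\}$ with $r=r_q\ge1$, and put $d=k-r=m-1+q$. Our instances have two kinds of arms, *targets* and *probes*.

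A *target system* is a Gaussian factor model $Y=\Lambda F+N'$. Here $F\sim\mathcal N(0,I_k)$, the noise $N'\sim\mathcal N(0,\Gamma)$ is independent of $F$, $\Gamma\succ0$, and every $Y_j$ has unit variance. Write $F=(Z,H)$, with $Z\in\mathbb R^d$ and $H\in\mathbb R^r$. Define

$$e^*=\operatorname{tr}\Gamma,\qquad e_d=\min_{0\le p\le d,\ |U|\le k-p}\operatorname{tr}\operatorname{Cov}(Y\mid F_1,\dots,F_p,Y_U).\tag{6}$$

We will add probes so that one hidden group of $k$ probes reveals all of $F$, and thus has MSE close to $e^*$. Any $p$ other probes will essentially reveal only the first $\min\{p,d\}$ factors. A learner who misses the hidden group then cannot do much better than $e_d$.

### Problem transformations

Number the probes $1,\dots,K_P$. Let $B_1,\dots,B_G$ be disjoint groups of $k$ probes, and put $B_0=\emptyset$. For $h>0$, let $W$ be the $K_P\times d$ matrix whose $i$th row is

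$$\big(1,\ hi,\ (hi)^2,\ \dots,\ (hi)^{d-1}\big).$$

Any $d$ of these rows are linearly independent. Hence for each $j\ge1$ there is an $r\times K_P$ matrix $Q_j$, with orthonormal rows supported on $B_j$, such that $Q_jW=0$. Put $Q_0=0$. Let $D_j$ be the diagonal matrix with entries $h$ on $B_j$ and $1/h$ elsewhere. Let $N\sim\mathcal N(0,I_{K_P})$ be independent of $(F,Y)$.

In problem $\theta\in\{0,1,\dots,G\}$, the probes are

$$P=WZ+\eta R,\qquad R=\begin{cases}Q_\theta^\top H+(I-Q_\theta^\top Q_\theta)N,&q=0,\\[2pt] \sum_{j=1}^GQ_j^\top H+D_\theta N,&q=1.\end{cases}\tag{7}$$

One may think of them as closely spaced readings of a smooth field whose Taylor coefficients are $Z$. For $q=0$, only the perturbations in group $\theta$ carry $H$. For $q=1$, all groups carry $H$, but only group $\theta$ carries it cleanly.

Let $\Sigma^\theta$ be the correlation matrix of $(P,Y)$. Let $\mathrm{KL}^\theta_A$ be the Kullback–Leibler divergence from the law of the arms $A$ under $\Sigma^0$ to their law under $\Sigma^\theta$.

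**Proposition 3 (Hiding a factor model).** Fix a target system, the numbers $K_P$ and $G$, and $\beta>0$. There are $h,c_1,C_1>0$ such that, for all sufficiently small $\eta>0$ and all $\theta\ge1$:

1. $\Sigma^\theta\succeq c_1\eta^2I$;
2. $\mathcal E_{B_\theta}(\Sigma^\theta)\le e^*+\beta$;
3. $\mathcal E_S(\Sigma^\theta)\ge e_d-\beta$ for every $k$-set $S$ disjoint from $B_\theta$;
4. $\mathrm{KL}^\theta_A\le C_1\eta^{2q+2}$ for every $m$-set $A$.

*Proof.* See Section 7.5. ∎

### Main results

**Theorem 3.** There is a universal function $\phi^-$ on $(1,\infty)$, satisfying

$$\phi^-(x)\ge\frac1{2(1+x)},\qquad \phi^-(x)=(1+o(1))\frac{\ln\ln x}{\ln x}\quad(x\to\infty),$$

with the following property. Let $q\in\{0,1\}$, $r=r_q\ge1$ and $\delta\in(0,1)$. For every $K\ge K_0(k,\delta)$ there is $c=c(K,k,\delta)>0$ such that, whenever $1\le n\le c\,\lambda^{-(q+1)}$, every algorithm satisfies:

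(a) for some $\Sigma\in\mathcal C_\lambda$ with unit diagonal,
$$\mathbb P\big(\mathcal E_{\hat S}\ge(r+1-\delta)\,\mathcal E^*+c\big)\ge1-\delta;$$

(b) for some $\Sigma\in\mathcal C_\lambda$ with unit diagonal,
$$\mathbb P\big(\mathcal E_{\hat S}\ge\mathcal E^*+(1-\delta)\,K\phi^-(k/r)\big)\ge1-\delta.$$

*Proof.* See Section 7.6. ∎

The guarantee that Theorem 1 obtains from $O(\lambda^{-q})$ rounds therefore cannot be improved with $o(\lambda^{-q-1})$ rounds. The approximation ratios agree exactly. The quotient $\phi^+/\phi^-$ is bounded by a universal constant and tends to $1$. For pairwise sampling with $n\le c/\lambda$, part (b) gives a loss of essentially $(k-1)/(4k-2)$ of the total variance, which approaches one quarter.

Next we turn to finding the optimum itself. Let $q^*$ be the first regime with zero deficit, so $q^*=1$ if $m=k$ and $q^*=2$ if $m<k$.

**Theorem 4.** For every $K\ge K_0(k)$ there are $c,C>0$, depending only on $K$ and $k$, such that the following holds for all $\lambda,\epsilon\in(0,c]$. For every $n$ and every algorithm, some $\Sigma\in\mathcal C_\lambda$ with unit diagonal satisfies

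$$\mathbb P\big(\mathcal E_{\hat S}>\mathcal E^*+\epsilon\big)\ge\tfrac14\exp\big(-Cn\lambda^{q^*}\epsilon^2\big).$$

Moreover, let $m=k$ and $n\ge2$, and define the regret $\mathcal R_n=\mathbb E\sum_{t=1}^n(\mathcal E_{A_t}-\mathcal E^*)$. Then

$$c\min\Big\{n,\frac{n^{2/3}}{\lambda^{1/3}}\Big\}\le\inf_{\text{algorithms}}\ \sup_{\Sigma\in\mathcal C_\lambda}\mathcal R_n\le C\min\Big\{n,\frac{n^{2/3}(\ln n)^{1/3}}{\lambda^{1/3}}\Big\}.$$

*Proof.* See Section 7.7. ∎

For $\delta\le1/8$, the first bound matches Theorem 1 simultaneously in $\lambda$, $\epsilon$ and $\delta$.

## 7 Proofs

We use three known results.

**Fact A** (Wainwright, 2019, Theorem 6.1). Let $\gamma,\delta\in(0,1]$. The sample covariance matrix $\hat C$ of at least $c_0(p+\ln(2/\delta))/\gamma^2$ independent $\mathcal N(0,C)$ vectors in $\mathbb R^p$ satisfies $(1-\gamma)C\preceq\hat C\preceq(1+\gamma)C$ with probability at least $1-\delta$.

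**Fact B** (Guruswami and Sinop, 2012, Theorem 1.1, applied to $C^{1/2}$). Let $C$ be positive definite of order greater than $t$, with eigenvalues $\lambda_1(C)\ge\lambda_2(C)\ge\cdots$. For $1\le u\le t$ there is a set $U$ of $t$ indices with

$$\mathcal E_U(C)\le\frac{t+1}{t+1-u}\sum_{i>u}\lambda_i(C).$$

For $u=t=0$ this holds trivially.

**Fact C** (Lattimore and Szepesvári, 2020, Chapters 14 and 15). Let $\mathbb P,\mathbb P'$ be the laws of the run of one algorithm on two instances. Their divergence $\mathrm{KL}$ is the $\mathbb P$-expectation of the sum, over rounds, of the divergences of the pulled sets. For every event $\mathcal A$,

$$|\mathbb P(\mathcal A)-\mathbb P'(\mathcal A)|\le\sqrt{\mathrm{KL}/2},\qquad \mathbb P(\mathcal A)+\mathbb P'(\mathcal A^c)\ge\tfrac12e^{-\mathrm{KL}}.$$

### 7.1 Proof of Proposition 1

Put $E=\hat\Sigma-\Sigma$ and $|v|_\Sigma=(v^\top\Sigma v)^{1/2}$. Accuracy means that $\|\Sigma_{AA}^{-1/2}E_{AA}\Sigma_{AA}^{-1/2}\|\le\xi$ for every $m$-set $A$. Hence

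$$|x^\top Ey|\le\xi\,|x|_\Sigma|y|_\Sigma\quad\text{whenever }|\operatorname{supp}x\cup\operatorname{supp}y|\le m.\tag{8}$$

In particular, $|E_{ij}|\le\xi$ for all $i,j$. We claim that every $(k+1)$-sparse $v$ satisfies

$$|v^\top Ev|\le\zeta\big(|v|_\Sigma^2+\|v_{T^c}\|_2^2\big).\tag{9}$$

If $q=2$, then $|v^\top Ev|\le\xi\|v\|_1^2\le\xi(k+1)|v|_\Sigma^2/\lambda$, which gives (9).

Now let $q\le1$. Write $v=u+w$, with $u$ supported on $T$ and $w$ on $T^c$. Since $|T|\le m$,

$$|u^\top Eu|\le\xi|u|_\Sigma^2,\qquad|w^\top Ew|\le\xi\|w\|_1^2.$$

If $q=0$, then $|T|\le m-1$, and (8) gives $|u^\top Ee_j|\le\xi|u|_\Sigma$ for every $j$. If $q=1$, we use $|u^\top Ee_j|\le\xi\|u\|_1\le\xi\sqrt{k/\lambda}\,|u|_\Sigma$ instead. With $\kappa=\sqrt{k+1}\,\lambda^{-q/2}\ge1$, both cases give

$$|u^\top Ew|\le\kappa\xi\,|u|_\Sigma\|w\|_1.$$

Also $|u|_\Sigma\le|v|_\Sigma+\|w\|_1$, because the variances are at most one. Therefore

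$$|v^\top Ev|\le\kappa\xi\big(|v|_\Sigma+2\|w\|_1\big)^2\le\kappa\xi\big(2|v|_\Sigma^2+8(k+1)\|w\|_2^2\big),$$

which proves (9).

By (9), as quadratic forms on $(k+1)$-sparse vectors,

$$(1-\zeta)\Sigma\le\hat\Sigma+\zeta I_{T^c}\le(1+\zeta)(\Sigma+2\zeta I_{T^c}).$$

The proposition now follows from the last expression in (2). ∎

### 7.2 Proof of Proposition 2

Let $\mu$ denote the minimum on the left side. Order an optimal set arbitrarily, and let $T_t$ consist of its first $k-t$ elements. Put

$$C_t=\operatorname{Cov}(X\mid X_{T_t}),\qquad f(t)=\operatorname{tr}C_t.$$

Then $C_0\preceq C_1\preceq\dots\preceq C_k$, with $f(0)=\mathcal E^*$ and $f(k)\le K$.

Take $u\le t$ as in Fact B, with $r\le t\le k$, and let $T=T_t$. Under the covariance $\Sigma+\tau I_{T^c}$, the conditional covariance given the arms in $T$ is $C=C_t+\tau I_{T^c}$. We regard it as a positive definite matrix indexed by $T^c$.

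The matrix $C_u-C_0$ has rank at most $u$, because $T_0$ has $u$ more elements than $T_u$. Furthermore,

$$C-(C_u-C_0)=(C_t-C_u)+C_0+\tau I_{T^c}\succeq0.$$

By Weyl's inequality, $\sum_{i>u}\lambda_i(C)$ is at most the trace of this matrix. Apply Fact B to $C$ and take $S=T\cup U$. The pair $(S,T)$ is $r$-admissible, so

$$\mu\le\frac{t+1}{t+1-u}\big(\mathcal E^*+f(t)-f(u)+K\tau\big).\tag{10}$$

Taking $u=t=r$ gives $\mu\le(r+1)\mathcal E^*+kK\tau$. This is the multiplicative bound, and it also settles the case $r=0$.

For the additive bound, let $r\ge1$, and take $b,J$ from (3) with $x=k/r$. If $\phi^+(x)=1$, the bound follows from $\mu\le K+K\tau$. Otherwise $J\ge1$ and $rb^J\le k$. The $J$ increments of $f$ along $r,rb,\dots,rb^J$ sum to at most $K$. So two consecutive terms $u$ and $t=bu$ satisfy $f(t)-f(u)\le K/J$.

For these, the factor in (10) is at most $1+1/(b-1)\le2$. Also $\mathcal E^*+f(t)-f(u)\le f(t)\le K$. Hence

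$$\mu\le\mathcal E^*+\frac KJ+\frac K{b-1}+2K\tau,$$

and $2\le k$ completes the proof. ∎

### 7.3 Proof of Theorem 1

By (4), $\xi^{-2}\le c_0k^5K^2\lambda^{-q}\epsilon^{-2}$. By Fact A and a union bound over the $m$-sets, $\Sigma$ itself satisfies (5) with probability at least $1-\delta$. On this event (5) has a solution, and every solution obeys

$$\frac{1-\xi/3}{1+\xi/3}\,\Sigma_{AA}\preceq\hat\Sigma_{AA}\preceq\frac{1+\xi/3}{1-\xi/3}\,\Sigma_{AA}\qquad\text{for all }A.$$

Since $\xi\le1$, both fractions lie in $[1-\xi,1+\xi]$. So $\hat\Sigma$ is $\xi$-accurate, and Corollary 1 applies. ∎

### 7.4 Proof of Theorem 2

Here, inequalities between matrices refer to their quadratic forms on $m$-sparse vectors. We maintain the invariant $M\ge\Sigma$, which holds initially because $\operatorname{tr}\Sigma\le K$.

Under the invariant, the set of vectors in step 1 is compact. The corresponding matrices $vv^\top$ span all symmetric matrices, since $m\ge2$. By maximality and Cramer's rule, each of them can be written as $\sum_a\alpha_av_av_a^\top$ with all $|\alpha_a|\le1$.

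We also have $v_a^\top\Sigma v_a\le1$. Fact A with $p=1$ then gives

$$|\hat s_a-v_a^\top\Sigma v_a|\le\frac{\xi}{8K_2}\qquad\text{for all }a,$$

with conditional probability at least $1-\delta/\ell$, as soon as each $a$ receives $c_0K_2^2\xi^{-2}\ln(2\ell K_2/\delta)$ pulls. The assumed budget provides this.

On that event, $|v^\top(M'-\Sigma)v|\le(\xi/8)\,v^\top Mv$ for every $m$-sparse $v$. So the updated matrix lies between $\Sigma$ and $\Sigma+(\xi/4)M$, and the invariant is preserved.

With probability at least $1-\delta$, all $\ell$ phases succeed. Then

$$\Sigma\le M\le\frac{\Sigma}{1-\xi/4}+(\xi/4)^\ell KI\le\Big(1+\frac\xi3+\frac\xi4\Big)\Sigma,$$

where we used $4^{-(\ell-1)}K\le\lambda$. So $M$ is $\xi$-accurate, and Corollary 1 applies. ∎

### 7.5 Proof of Proposition 3

We first choose $h$ and then let $\eta\to0$. For fixed $h$ and $\eta\le1$, every probe has variance between $1$ and a constant. Rescaling the probes to unit variance therefore changes eigenvalues and probe errors by bounded factors. It does not change the information in any set of arms.

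*Part 3.* Let $S$ consist of probes $\mathcal I$, disjoint from $B_\theta$, and targets $U$. Put $p=\min\{|\mathcal I|,d\}$, so that $|U|\le k-p$.

Any $p$ rows of $W_{\mathcal I}$ span its row space. They form a matrix

$$[V_1\ \ V_2]\operatorname{diag}(1,h,\dots,h^{d-1}),$$

where $V_1,V_2$ do not depend on $h$, and $V_1$ is an invertible $p\times p$ Vandermonde matrix. Multiplying on the left by $\operatorname{diag}(1,h,\dots,h^{p-1})^{-1}V_1^{-1}$ gives a matrix $L_h=[\,I_p\ \ O(h)\,]$ with the same row space.

By (7), $P_{\mathcal I}$ is a function of $(L_hZ,\ h^qR_{\mathcal I})$. Hence, for every $\eta$,

$$\mathcal E_S(\Sigma^\theta)\ge\operatorname{tr}\operatorname{Cov}\big(Y\mid L_hZ,\ h^qR_{\mathcal I},\ Y_U\big).\tag{11}$$

If $q=0$, then $R_{\mathcal I}=N_{\mathcal I}$. If $q=1$, then $hR_{\mathcal I}$ equals $N_{\mathcal I}$ plus a linear function of $H$ with coefficients $O(h)$. So as $h\to0$, the conditioning vector in (11) converges in mean square to $(F_1,\dots,F_p,N_{\mathcal I},Y_U)$.

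This limit has a nonsingular covariance matrix, and $N$ is independent of $(F,Y)$. The right side of (11) therefore converges to $\operatorname{tr}\operatorname{Cov}(Y\mid F_1,\dots,F_p,Y_U)\ge e_d$. There are finitely many pairs $(S,\theta)$, so part 3 holds for all small $h$. Fix such an $h$ that also satisfies $\|\Lambda\|^2rh^2\le\beta/2$.

*Part 2.* Let $B=B_\theta$, and let $W_B^+$ be the pseudoinverse of $W_B$. From the probes in $B$ we can compute

$$\hat Z=W_B^+P_B=Z+\eta W_B^+R_B,\qquad \hat H=\eta^{-1}Q_\theta P=Q_\theta R=H+qhQ_\theta N.$$

Estimate $P$ by $W\hat Z$, and $Y$ by $\Lambda(\hat Z,\hat H)$. The total error is at most $e^*+\|\Lambda\|^2rh^2+O(\eta^2)$. This is at most $e^*+\beta$ for small $\eta$.

*Part 1.* The vector $R$ is independent of $Z$ and has a positive definite covariance matrix. Also $\operatorname{Cov}(Y\mid Z,R)\succeq\Gamma\succ0$. So $\operatorname{Cov}((R,Y)\mid Z)\succeq c'I$ for some $c'>0$ that does not depend on $\eta$. For $\eta\le1$ and all vectors $x,y$,

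$$\operatorname{Var}(x^\top P+y^\top Y)\ge\operatorname{Var}(\eta x^\top R+y^\top Y\mid Z)\ge c'\eta^2\big(\|x\|^2+\|y\|^2\big).$$

*Part 4.* The law of $Y$ does not depend on $\theta$, and

$$\operatorname{Cov}(P)=WW^\top+\eta^2\operatorname{Cov}(R),\qquad\operatorname{Cov}(P,Y)=W\operatorname{Cov}(Z,Y)+\eta\operatorname{Cov}(R,Y).\tag{12}$$

If $q=0$, then $\operatorname{Cov}(R)=I$ in every problem. If $q=1$, then $\operatorname{Cov}(R,Y)$ is the same in every problem. In either case, $\Sigma^\theta-\Sigma^0=O(\eta^{q+1})$.

Suppose that $A$ consists of targets $U$ and at most $d$ probes $\mathcal I$. As $\eta\to0$, both $\Sigma^0_{AA}$ and $\Sigma^\theta_{AA}$ converge to the correlation matrix of $(W_{\mathcal I}Z,Y_U)$. This limit is positive definite, since $W_{\mathcal I}$ has full row rank and $\Gamma\succ0$. Near a positive definite matrix, the divergence

$$\tfrac12\big(\operatorname{tr}(C'^{-1}C)-m-\ln\det(C'^{-1}C)\big)$$

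from $\mathcal N(0,C)$ to $\mathcal N(0,C')$ is $O(\|C-C'\|^2)$. Hence $\mathrm{KL}^\theta_A=O(\eta^{2q+2})$.

Since $d=m-1+q$, the only other possibility is that $q=0$ and $A$ consists of probes alone. Then $\mathrm{KL}^\theta_A=0$, by (12). ∎

### 7.6 Proof of Theorem 3

#### Change of measure

Let $G=\lceil2k/\delta\rceil$. Take any target system with at most $K-Gk$ targets, and make all the remaining arms probes. Apply Proposition 3 with $\eta^2=\lambda/c_1$. If $c$ is small, the hypothesis $1\le n\le c\lambda^{-(q+1)}$ makes $\eta$ small enough. By part 1, $\Sigma^\theta\in\mathcal C_\lambda$ for $\theta\ge1$.

Let $\mathbb P_\theta$ be the law of the run on problem $\theta$. The output meets at most $k$ groups, so some $\theta\ge1$ satisfies $\mathbb P_0(\hat S\cap B_\theta\ne\emptyset)\le\delta/2$. By Fact C and part 4, for small enough $c$,

$$\mathbb P_\theta(\hat S\cap B_\theta\neq\emptyset)\le\frac\delta2+\sqrt{\tfrac12\,nC_1(\lambda/c_1)^{q+1}}\le\delta.$$

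By parts 2 and 3, on problem $\theta$ we have

$$\mathcal E^*\le e^*+\beta,\qquad\mathbb P_\theta\big(\mathcal E_{\hat S}\ge e_d-\beta\big)\ge1-\delta.\tag{13}$$

It remains to choose target systems that separate $e_d$ from $e^*$.

#### The multiplicative bound

We combine $d$ independent targets with the nearly flat simplex of Deshpande et al. (2006). Let $Y=(Y_1,\dots,Y_d,Y')\in\mathbb R^{k+1}$, where $Y_1,\dots,Y_d$ are independent standard normal variables. Let $Y'\in\mathbb R^{r+1}$ be independent of them, with covariance

$$\nu(I-\Pi)+\omega\Pi,\qquad\Pi=\frac{\mathbf 1\mathbf 1^\top}{r+1},\qquad\nu=\frac{r+1-\omega}r,\qquad0<\omega<1.$$

All variances equal one, and $\nu\ge1$. Let $\tilde F\sim\mathcal N(0,I_k)$ consist of $Y_1,\dots,Y_d$, followed by the coordinates of $\nu^{-1/2}Y'$ along an orthonormal basis of $\mathbf 1^\perp$. Put $F=\sqrt{1-\omega^2}\,\tilde F+\omega\tilde N$, where $\tilde N$ is an independent standard normal vector.

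Then $\operatorname{Cov}(\tilde F\mid F)=\omega^2I$, and $\Pi Y'$ is independent of $(\tilde F,F)$. So $\Gamma=\operatorname{Cov}(Y\mid F)$ is positive definite, $(F,Y)$ is a target system, and

$$e^*=\omega+\omega^2(d+r\nu)\le\omega+(k+1)\omega^2.$$

In (6), replacing $F_1,\dots,F_p$ by $Y_1,\dots,Y_p$ can only lower the error. We then condition on at most $k$ of the $k+1$ targets. An omitted target $j$ has conditional variance at least $1/(\operatorname{Cov}(Y)^{-1})_{jj}$, which equals either $1$ or $(r+1)/(1/\omega+r/\nu)$. Thus

$$e_d\ge\frac{(r+1)\,\omega}{1+r\omega}.$$

For small $\omega$, this gives $e_d>(r+1-\delta)e^*$. Taking $\beta$ and then $c$ small enough in (13) proves (a).

#### The additive bound

Let the number $K_Y$ of targets be the largest multiple of $2^{\lceil\log_2k\rceil}$ not exceeding $K-Gk$. By stacking Hadamard matrices, choose a $K_Y\times k$ sign matrix $(\varepsilon_{ji})$ with orthogonal columns. Given weights $g_i\ge0$ with $\sigma^2=1-\sum_ig_i>0$, put

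$$Y_j=\sum_{i=1}^k\varepsilon_{ji}\sqrt{g_i}\,F_{k+1-i}+N'_j,\qquad\Gamma=\sigma^2I.$$

Then $e^*=K_Y\sigma^2$.

Consider $p$ and $U$ as in (6), and let $t=k-p\in[r,k]$. Given $F_1,\dots,F_p$ and $Y_U$, the precision matrix of the other $t$ factors has diagonal entries $1+|U|g_i/\sigma^2$, for $i\le t$. Every positive definite $M$ satisfies $(M^{-1})_{ii}\ge1/M_{ii}$, and $|U|\le t$. So the conditional variance of $F_{k+1-i}$ is at least $1/(1+tg_i/\sigma^2)$.

A target $j\notin U$ has conditional variance $\sigma^2$ plus that of $(\Lambda F)_j$. Sum this expression over all $j$, using the orthogonality of the columns. Then remove the terms with $j\in U$, each of which is at most $1$. This gives

$$e_d-e^*\ge K_Y\min_{r\le t\le k}\Psi(t)-k,\qquad\Psi(t)=\sum_{i=1}^t\frac{g_i}{1+tg_i/\sigma^2}.\tag{14}$$

Let $x=k/r$. We use two choices of weights.

First take $g_i=1/(2r)$ for $i\le r$, and $g_i=0$ otherwise. Then $\Psi(t)\ge1/(2+2x)$ for every $t\in[r,k]$.

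Second, suppose that $L=\ln x$ exceeds a large universal constant. Put $a=1/\ln L$, and spread the weight over all scales:

$$g_i=\frac ar\quad(i\le r),\qquad g_i=\frac{1-2a}{iL}\quad(r<i\le k).$$

Since $\sum_{r<i\le k}1/i\le L$, we have $\sigma^2\ge a$. If $t/r\le L/\ln^3L$, the first $r$ terms give

$$\Psi(t)\ge\frac a{1+t/r}\ge\frac{\ln^2L}{2L}\ge\frac{\ln L}L.$$

If $t/r>L/\ln^3L$, the other terms give

$$\Psi(t)\ge\frac{1-2a}L\sum_{i=r+1}^t\frac1{i+t/(aL)}\ge\frac{1-2a}L\ln\frac{t}{2r+t/(aL)}\ge\frac{1-2a}L\ln\frac L{3\ln^3L}.$$

The last expression is at most $\ln L/L$, so it bounds $\Psi(t)$ from below in both cases. It equals $(1-o(1))\ln L/L$.

Define $\phi^-(x)$ as the larger of the bounds from the two choices, using only the first for small $x$. Since $K_Y\ge K-(G+2)k$, we obtain (b) for large $K$ from (14) and from (13) with $\beta=1$. ∎

### 7.7 Proof of Theorem 4

Constants in this proof depend only on $K$ and $k$.

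#### A one-parameter family

Now let $d=k-1$, so that $H$ is a scalar. Use $k+1$ probes $P=WZ+\eta R$, with $h=1$. The remaining $K_Y=K-k-1$ arms are the targets

$$Y_j=\sqrt g\,H+\sqrt{1-g}\,N'_j,\qquad g=\frac1{7k+1},$$

where the $N'_j$ are independent standard normal variables. As before, the probes are rescaled to unit variance.

Let $Q$ be a $2\times(k+1)$ matrix with orthonormal rows and $QW=0$. Let $S_i$ consist of all probes except $i$. Choose a unit vector $u_i\in\mathbb R^2$ such that $Q^\top u_i$ is supported on $S_i$. The $k+1$ lines $\mathbb Ru_i$ are distinct, since otherwise some $d$ rows of $W$ would be dependent.

Take two of these lines at the smallest angle $2\vartheta$, where $0<2\vartheta\le\pi/3$. Rotate the coordinates of $\mathbb R^2$ so that they are spanned by $u_\pm=(\cos\vartheta,\pm\sin\vartheta)$, and call the corresponding sets $S_\pm$. Every other line makes an angle greater than $\vartheta$ with the first axis.

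For a small real parameter $s$, let $(R,H)$ be centered Gaussian and independent of $(Z,N')$, with $\operatorname{Var}H=1$ and

$$\begin{aligned}
m=k:&\quad\operatorname{Cov}(R)=I,&&\operatorname{Cov}(R,H)=\tfrac12Q^\top(1,s)^\top;\\
m<k:&\quad\operatorname{Cov}(R)=I-s\,Q^\top\begin{pmatrix}0&1\\1&0\end{pmatrix}Q,&&\operatorname{Cov}(R,H)=\tfrac12Q^\top(1,0)^\top.
\end{aligned}$$

The joint covariance matrix is positive definite for small $|s|$. The proof of Proposition 3, part 1, bounds the smallest eigenvalue of the correlation matrix of the arms below by $c_1\eta^2$, uniformly for small $|s|$. We will take $\eta^2=\lambda/c_1$.

#### The gaps

Every $\mathcal E_S$ extends to a smooth function of $(s,\eta)$ near $(0,0)$. If $S$ contains a target, then it has at most $d$ probes, and its covariance matrix is nonsingular at $(0,0)$. If $S=S_i$ and $\eta\ne0$, observing $S$ is equivalent to observing

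$$\big(Z+\eta W_{S_i}^+R_{S_i},\ \ u_i^\top QR\big),$$

whose covariance matrix is also nonsingular at $(0,0)$.

At $\eta=0$, the extension satisfies $\mathcal E_{S_i}=K_Y(1-g\chi_i(s))$, where $\chi_i(s)$ is the squared correlation between $H$ and $u_i^\top QR$. In particular,

$$\chi_\pm(s)=\frac{(\cos\vartheta\pm s\sin\vartheta)^2}4\quad(m=k),\qquad\chi_\pm(s)=\frac{\cos^2\vartheta}{4(1\mp s\sin2\vartheta)}\quad(m<k).$$

So $\chi_+(0)=\chi_-(0)\ge3/16$, and every other $\chi_i(0)$ is strictly smaller. The difference $\Delta=\mathcal E_{S_-}-\mathcal E_{S_+}$ satisfies $\Delta(0,0)=0$ and $\partial_s\Delta(0,0)>0$.

Now let $S$ contain a nonempty set $U$ of targets. At $\eta=0$, its probes are functions of $Z$, and

$$\operatorname{Var}(H\mid Z,Y_U)\ge\frac1{1+kg/(1-g)}=\frac78.$$

Hence $\mathcal E_S\ge K_Y(1-g/8)-k$. At $(0,0)$, this exceeds $\mathcal E_{S_\pm}$ by at least $K_Yg/16-k$, which is at least $2$ for large $K$.

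By continuity, there are $c_2>0$ and a neighborhood of $(0,0)$ on which:

- $\partial_s\Delta\ge c_2$;
- every other $S_i$ is worse than both $S_+$ and $S_-$ by at least $c_2$;
- every set containing a target is worse than both by at least $1$.

The implicit function theorem gives $s_0(\eta)$, tending to $0$ with $\eta$, such that $\Delta(s_0(\eta),\eta)=0$. Let $\Sigma^\pm$ be the instances with $s=s_0(\eta)\pm2\epsilon/c_2$. For small $\lambda$ and $\epsilon$, both belong to $\mathcal C_\lambda$, and $S_\pm$ is the only $\epsilon$-optimal set under $\Sigma^\pm$.

#### Probability of error

We use (12) as in the proof of Proposition 3, part 4.

If $m<k$, every pulled set has at most $d$ probes, and $\Sigma^+-\Sigma^-=O(\eta^2\epsilon)$. The divergence per round is then $O(\lambda^2\epsilon^2)$.

If $m=k$, then $\Sigma^+-\Sigma^-=O(\eta\epsilon)$. A set containing a target has divergence $O(\lambda\epsilon^2)$, and a set of probes has divergence zero.

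The total divergence is thus at most $Cn\lambda^{q^*}\epsilon^2$. Fact C, applied to the event $\{\hat S\ne S_+\}$, proves the first claim.

#### Regret

Let $m=k$. We use the revealing-action argument from partial monitoring. Every round with nonzero divergence incurs regret at least $1$, so

$$\mathrm{KL}(\mathbb P_+\Vert\mathbb P_-)\le C\lambda\epsilon^2\,\mathcal R_n(\Sigma^+).$$

Either $\mathcal R_n(\Sigma^+)\ge1/(\lambda\epsilon^2)$, or this divergence is at most $C$. In the second case, apply Fact C to the event that $S_+$ is pulled at most $n/2$ times. This gives

$$\mathcal R_n(\Sigma^+)+\mathcal R_n(\Sigma^-)\ge\tfrac14\,n\epsilon\,e^{-C}.$$

The worst-case regret is therefore at least a constant times $\min\{n\epsilon,1/(\lambda\epsilon^2)\}$. Taking $\epsilon$ to be a small constant times $\min\{1,(n\lambda)^{-1/3}\}$ proves the lower bound.

For the upper bound, the regret never exceeds $Kn$. If $\epsilon=(\ln n/(n\lambda))^{1/3}\le1$, run uniform sampling with $q=1$ and $\delta=1/n$, and pull its output in all remaining rounds. Since $r_1=0$, Theorem 1 bounds the regret by

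$$O\Big(\frac{\ln n}{\lambda\epsilon^2}+n\epsilon+1\Big)=O\big(n^{2/3}(\ln n)^{1/3}\lambda^{-1/3}\big).\qquad∎$$

## 8 Conclusions

We determined how well $k$ sensors can be placed when only $m\le k$ locations can be observed together. The optimal approximation ratio is a staircase in the sample size, with values $k-m+2$, $k-m+1$ and $1$, and with steps at $1/\lambda$ and $1/\lambda^2$. The additive cost of being one sensor short decays only like $\ln\ln k/\ln k$. Without an eigenvalue assumption, no fixed amount of data replaces a spare sensor during learning.

Three points remain open. The dependence of our upper bounds on $K$ is not optimized. The constants in our lower bounds are not explicit, and may decay rapidly with $k$. Finally, our algorithms use exhaustive search, so the results concern samples and not running time.
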